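# Initialization-Free Least-Norm Nash Equilibrium Seeking by Bounded Time-Invariant Dynamics: A Quasi-Analytic Threshold for Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized penalty method of Sun and Hu reaches the least-norm variational equilibrium of a monotone game by letting its parameters vanish or diverge. In this work, we ask whether a time-invariant system with bounded trajectories can do the same from every initial state. For the class of $C^\infty$ games, no finite-dimensional system that depends upper semicontinuously on its state and on the costs can do so, even if it is centralized. The same holds for every other selection rule. For analytic games with affine constraints, we construct such a system. It is distributed, uses only gradient values, and converges exponentially on quadratic games. It requires the feasible polytope to be common knowledge and the costs to be scaled by known bounds. Among Denjoy–Carleman smoothness classes, the problem is solvable exactly for the quasi-analytic ones.

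## I. Introduction

Distributed Nash equilibrium seeking asks the players of a noncooperative game to reach an equilibrium while talking only to their neighbors. For strongly monotone games, this can be done with constant gains and arbitrary initial states [2], [3]. Both properties matter when an algorithm runs as a feedback controller, because it then needs no reset after a disturbance or a change in the costs.

A merely monotone game may have many equilibria, and one often wants a particular one. Sun and Hu [1] obtain the least-norm variational equilibrium with a vanishing Tikhonov term and a diverging penalty parameter. Vanishing weights also underlie the centralized dynamics in [4], [5] and the exact selection results for games in [6]–[8]. Two other approaches avoid such schedules. Haugazeau-type methods [9] work for general monotone problems, but need a special initialization. A small constant regularization is exact for linear programs and under multiplier or sharpness conditions [10]–[12], but it is already biased for $F(x)=x-1$ on $[0,2]$.

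In this work, we determine for which smoothness classes the schedules in [1] can be removed without requiring an initialization. The contributions are as follows.

(a) *Lower bounds.* Suppose that a time-invariant algorithm (Definition 1) has, for each smooth strictly monotone game, one bounded trajectory that finds the equilibrium. Then there is a smooth game with a full-dimensional cube of equilibria, each of which is played forever along some trajectory (Theorem 1). Bounded time-varying parameters lead instead to arbitrarily long stalls (Proposition 1). With one smooth nonlinear shared constraint, selection is impossible even for linear costs (Proposition 2). Earlier impossibility theorems [13], [14] concern convergence to equilibrium in general finite games. Here convergence is possible and only selection fails. Our proof uses a Baire category argument of the kind used for the intermediate value theorem in computable analysis [15].

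(b) *A matching algorithm.* We give a distributed time-invariant algorithm with bounded trajectories that selects the least-norm equilibrium of every faithfully monotone game (Theorems 2 and 3). This class is modeled on faithfully convex functions [16] and contains all analytic monotone games. The key step extends the polyhedral description of the solutions of a monotone affine variational inequality [17, Sec. 2.4] to this class, in a form that can be learned from gradient values. Together, (a) and (b) give an exact smoothness threshold (Theorem 4). To our knowledge, neither side of this threshold was known.

Section II collects known results and Section III formulates the problem. Section IV proves the lower bounds, Section V presents the algorithm, and Section VI gives an example.

## II. Notations and Preliminaries

### A. Notations

The norm $\|\cdot\|$ is Euclidean, and $\mathcal P_Q$ is the projection onto a closed convex set $Q$. The players form the set $\mathcal V=\{1,\dots,N\}$, and $a_{ik}\ge0$ are the weights of the communication graph. The map $\operatorname{Sgn}$ is the sign function, with $\operatorname{Sgn}(0)=[-1,1]$. "Smooth" means $C^\infty$.

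### B. Preliminaries

The variational inequality VI$(Q,F)$ asks for $x\in Q$ with $F(x)^T(y-x)\ge0$ for all $y\in Q$.

**Lemma 1.** Let $Q$ be a nonempty polytope, and let $F$ be monotone and $\frac12$-Lipschitz on $Q$. Let $\mathcal S$ be the solution set of VI$(Q,F)$. For $u\in Q$, put $v=\mathcal P_Q[u-F(u)]$.

(a) ([17, Ch. 2]) $\mathcal S$ is nonempty, compact and convex. A point $x\in Q$ lies in $\mathcal S$ if and only if $F(y)^T(y-x)\ge0$ for all $y\in Q$.

(b) (Extragradient inequality, [17, Lemma 12.1.10]) For every $x\in\mathcal S$,
$$\|\mathcal P_Q[u-F(v)]-x\|^2\le\|u-x\|^2-\tfrac34\|u-v\|^2 .$$

(c) ([18], with compactness of $Q$) If $F$ is affine, there is a constant $c$ with $\operatorname{dist}(u,\mathcal S)\le c\|u-v\|$ for all $u\in Q$.

**Lemma 2** (Hoffman [19]). For a polyhedron $\Pi$ and a subspace $\mathcal L$, there is a constant $c$ such that, for all $\xi,\zeta\in\Pi$,
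$$\operatorname{dist}\big(\xi,\ \Pi\cap(\zeta+\mathcal L^\perp)\big)\le c\,\|\mathcal P_{\mathcal L}[\xi-\zeta]\| .$$

Let $M=(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. A smooth map $F$ is *of class $C^M$* if each compact set has a constant $c$ such that $\|\partial^\alpha F\|\le c^{|\alpha|+1}M_{|\alpha|}$ on that set for all $\alpha$. The class is *quasi-analytic* if
$$\sum_{k\ge1}M_{k-1}/M_k=\infty. \tag{1}$$
The analytic class $M_k=k!$ satisfies (1). The Gevrey classes $M_k=(k!)^s$, $s>1$, do not.

**Lemma 3** (Denjoy–Carleman, [20, Theorems 1.3.5 and 1.3.8]). If (1) holds, a function of class $C^M$ on $\mathbb R$ that vanishes on an open interval vanishes everywhere. If (1) fails, $C^M$ contains a nonzero, nonnegative, compactly supported function on $\mathbb R$.

## III. Problem Formulation

As in [1], player $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset\mathbb R$, subject to a shared constraint $Ax\le b$. Let $\Omega=\prod_i\Omega_i$, $Q=\{x\in\Omega: Ax\le b\}$ and $F=[\nabla_{x_i}f_i]_{i\in\mathcal V}$.

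**Assumption 1.** Each $f_i$ is twice continuously differentiable, and $F$ is monotone on $\mathbb R^N$.

**Assumption 2.** On $\Omega$, the map $F$ is $\frac12$-Lipschitz and $\|F\|\le1$.

**Assumption 3.** $\Omega_i=[m_i-d_i,m_i+d_i]$, and $Q$ has nonempty interior.

**Assumption 4.** The communication graph is connected and undirected.

Assumption 2 is a normalization. Given bounds on $F$ and its Jacobian over $\Omega$, it is met by multiplying all costs by one constant. We fix $Q$ and call $f=(f_i)$ a *game* if it satisfies Assumptions 1 and 2. A game is of class $C^M$ if its costs are smooth and $F$ is of class $C^M$. Its variational equilibria form the solution set $\mathcal S(f)$ of VI$(Q,F)$, whose least-norm element is $x^*(f)$.

The algorithm in [1] is
$$\dot x_i=\varsigma(t)\Big(\mathcal P_{\Omega_i}\big[x_i-\gamma(t)\big(F_i(y_i)+\varepsilon(t)\nabla_{x_i}P(y_i)+\delta(t)x_i\big)\big]-x_i\Big). \tag{2}$$
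Here $P$ is a quadratic penalty, $y_i$ is a leader-following estimate of $x$ with gain $w(t)$, $\delta(t)\to0$ and $\varepsilon(t)\to\infty$. We look for a time-invariant replacement.

For smooth games, write $f^k\to f$ if the costs and each of their partial derivatives converge uniformly on bounded sets.

**Definition 1.** A *time-invariant algorithm* is a system
$$\dot z\in\Psi(z,f),\qquad x=h(z),\qquad z\in\mathcal Z, \tag{3}$$
where $\mathcal Z$ is a nonempty closed subset of a Euclidean space, $h$ is continuous, and the sets $\Psi(z,f)$ are nonempty and convex. On smooth games it must satisfy the following upper semicontinuity condition.

(U) If $z_k\to z$, $f^k\to f$ and $v_k\in\Psi(z_k,f^k)$, then a subsequence of $v_k$ converges to a point of $\Psi(z,f)$.

A *trajectory* is a locally absolutely continuous solution $z:[0,\infty)\to\mathcal Z$.

**Definition 2.** An algorithm *solves the least-norm problem* on a class of games if, for each game $f$ in the class, a trajectory starts from every point of $\mathcal Z$, and every trajectory is bounded and satisfies $x(t)\to x^*(f)$.

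**Remark 1.** Condition (U) holds for right-hand sides built continuously from values and derivatives of the costs at state-dependent points, and it allows additive sign terms. The state may contain estimates, multipliers, filters, oscillators and adaptive gains. No communication restriction is imposed. The bound in Definition 2 may depend on both the game and the trajectory.

## IV. Lower Bounds for Smooth Monotone Games

The map $f\mapsto x^*(f)$ is discontinuous already on quadratic games. This alone is no obstruction, because the state bound may blow up as the game approaches a discontinuity. We construct a family in which the discontinuities are too dense for this to help.

### A. A Family of Games

In this subsection, assume that (1) fails. Take the function $\chi\ge0$ from Lemma 3, translated so that its support has minimum $0$. Define
$$\beta(s)=c\int_{\mathbb R}\chi(r)\max\{0,1-e^{r-s}\}\,dr .$$
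Then $\beta=0$ on $(-\infty,0]$ and $\beta'>0$ on $(0,\infty)$. Since $\beta$ is a convolution of $\chi$ with a bounded function, $\sup|\beta^{(k)}|$ is at most a fixed multiple of $\sup|\chi^{(k)}|$. Choose $c>0$ so that $\beta\le N^{-1/2}$ and $\beta'\le\frac12$.

Fix a closed axis-parallel cube $B_0\subset Q$ of positive side length. Let $\Theta=\{0,1,\dots,2^N\}^{\mathbb N}$, with the product topology. A sequence $\nu\in\Theta$ defines nested cubes as follows. If $\nu_k=0$, then $B_k=B_{k-1}$. Otherwise $B_k$ is the $\nu_k$-th of the $2^N$ closed half-size subcubes of $B_{k-1}$. Write $B_k=\prod_i[l_{ki},r_{ki}]$ and set
$$F_i^\nu(x_i)=\sum_{k\ge1}2^{-k}\big(\beta(x_i-r_{ki})-\beta(l_{ki}-x_i)\big),\qquad f_i^\nu(x)=\int_0^{x_i}F_i^\nu(s)\,ds. \tag{4}$$
Let $\Theta_1$ be the set of sequences with infinitely many nonzero entries.

**Lemma 4.** Each $f^\nu$ is a game of class $C^M$, the map $\nu\mapsto f^\nu$ is continuous, and $\mathcal S(f^\nu)=\bigcap_kB_k$. If $\nu\in\Theta_1$, the game is strictly monotone.

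*Proof.* In each summand of (4), at most one of the two terms is nonzero. Hence every derivative of $F_i^\nu$ is bounded by the supremum of the corresponding derivative of $\beta$. Each $F_i^\nu$ is also nondecreasing. This gives Assumptions 1 and 2 and membership in $C^M$.

If $\nu$ and $\nu'$ agree in their first $n$ entries, the $j$-th derivative of $F_i^\nu-F_i^{\nu'}$ is bounded by $2^{1-n}\sup|\beta^{(j)}|$. This gives continuity.

Let $[l_i,r_i]=\bigcap_k[l_{ki},r_{ki}]$. The function $F_i^\nu$ vanishes on this interval and has a positive derivative outside it. Thus $F^\nu$ is the gradient of the convex function $\sum_if_i^\nu$, whose set of minimizers is $\bigcap_kB_k\subset Q$. This set is therefore $\mathcal S(f^\nu)$. If $\nu\in\Theta_1$, then $l_i=r_i$ and each $F_i^\nu$ is strictly increasing. ∎

**Lemma 5.** Let $R:\Theta_1\to[0,\infty)$ be any function. There are a number $R_0$ and a game $\bar f$ in the family (4) with the following properties. The set $\mathcal S(\bar f)$ is a cube of positive side length. For every $\bar x\in\mathcal S(\bar f)$, there are $\nu^n\in\Theta_1$ with
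$$f^{\nu^n}\to\bar f,\qquad x^*(f^{\nu^n})\to\bar x,\qquad R(\nu^n)\le R_0. \tag{5}$$

*Proof.* The space $\Theta$ is compact, metrizable and has no isolated points. It is the union of the countable set $\Theta\setminus\Theta_1$ and the sets $U_j=\{\nu\in\Theta_1:R(\nu)\le j\}$, $j\in\mathbb N$. By Baire's theorem, some $U_{R_0}$ is dense in a nonempty open set. Hence there is a finite word $\tau$ such that every finite extension of $\tau$ begins some element of $U_{R_0}$.

Let $\bar f$ correspond to $\tau$ followed by zeros. Its equilibrium set is the cube $\bar B$ reached by $\tau$. Given $\bar x\in\bar B$ and $n$, extend $\tau$ by $n$ zeros, and then by $n$ nonzero entries whose cubes contain $\bar x$. Choose $\nu^n\in U_{R_0}$ beginning with this word.

The zeros give $f^{\nu^n}\to\bar f$. The nonzero entries give $\|x^*(f^{\nu^n})-\bar x\|\le2^{-n}\operatorname{diam}\bar B$. ∎

### B. Time-Invariant Algorithms

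The next lemma is the standard compactness argument for differential inclusions.

**Lemma 6.** Let $f^n\to\bar f$ and $x^n\to\bar x$. Suppose that (3) has, for each $f^n$, a trajectory $z_n$ with $\sup_t\|z_n(t)\|\le R_0$ and $h(z_n(t))\to x^n$. Then (3) has a trajectory $z$ for $\bar f$ with $\|z(t)\|\le R_0$ and $h(z(t))=\bar x$ for all $t\ge0$.

*Proof.* By time invariance, we may shift $z_n$ so that $\|h(z_n(t))-x^n\|\le1/n$ for all $t\ge0$. Condition (U) bounds $\Psi(z,f^n)$ uniformly over $n$ and $\|z\|\le R_0$. By the Arzelà–Ascoli theorem, a subsequence of $z_n$ converges locally uniformly to a Lipschitz function $z$ with values in $\mathcal Z$. It satisfies $\|z\|\le R_0$ and $h(z)\equiv\bar x$.

Let $z$ be differentiable at $t$, and let $\eta>0$. By (U), for large $n$ in the subsequence and $s$ near $t$, the set $\Psi(z_n(s),f^n)$ lies in the closed $\eta$-neighborhood of $\Psi(z(t),\bar f)$. This neighborhood is convex, so it contains the difference quotients of $z_n$ over short intervals starting at $t$. It therefore contains those of $z$, and also $\dot z(t)$. The set $\Psi(z(t),\bar f)$ is closed by (U), so letting $\eta\to0$ completes the proof. ∎

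The main lower bound is as follows.

**Theorem 1.** Let Assumption 3 hold and let (1) fail. Suppose that, for every strictly monotone game $f$ of class $C^M$, a time-invariant algorithm has at least one bounded trajectory with $x(t)\to x^*(f)$. Then there is a game $\bar f$ of class $C^M$ such that:

(a) $\mathcal S(\bar f)$ is a cube of positive side length;

(b) for every $\bar x\in\mathcal S(\bar f)$, the algorithm has a bounded trajectory for $\bar f$ with $x(t)\equiv\bar x$.

In particular, no time-invariant algorithm solves the least-norm problem on the games of class $C^M$, or on all smooth games.

*Proof.* For each $\nu\in\Theta_1$, choose a trajectory as in the hypothesis and put $R(\nu)=\sup_t\|z(t)\|$. Lemma 5 gives $\bar f$ and the sequences (5). Lemma 6 then gives (b). An algorithm that solved the least-norm problem would satisfy the hypothesis, and (b) with $\bar x\ne x^*(\bar f)$ would contradict Definition 2. ∎

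**Remark 2.** The norm plays no role in the proof, so Theorem 1 excludes every rule that assigns one equilibrium to each game. Equivalently, if all trajectories follow such a rule on all smooth games, then on some strictly monotone game all trajectories are unbounded. The theorem concerns exact selection: the cube in (a) may be small.

**Remark 3.** A vanishing schedule can be generated by a bounded state, for example by $\dot\delta=-\delta^3$. The resulting system fails from $\delta(0)=0$. Theorem 1 shows that bad initial states of this kind cannot be removed by a different design.

### C. Bounded Time-Varying Parameters

Consider now a system $\dot z=\psi(t,z,f)$, $x=h(z)$, on a Euclidean space, with $h$ continuous and $\psi$ continuous in $t$. We say that it has *bounded gains* if two conditions hold on each ball, for smooth games:

- $\psi(t,\cdot,f)$ is Lipschitz, uniformly in $t\ge0$;
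- if $f^k\to f$, then $\psi(t,z,f^k)\to\psi(t,z,f)$ uniformly in $(t,z)$.

Algorithm (2) has bounded gains if $\varsigma$, $\gamma$, $\gamma\varepsilon$, $\gamma\delta$ and $w$ are bounded.

**Proposition 1.** Let a system with bounded gains satisfy the hypotheses of Theorem 1 other than time invariance. There are a number $R_0$ and a game $\bar f$ of class $C^M$, with a cube of equilibria of positive side length, such that the following holds. For every $\bar x\in\mathcal S(\bar f)$ and all $\eta,T>0$, some solution for $\bar f$ on some interval $[t_0,t_0+T]$ has $\|z(t_0)\|\le R_0$ and $\|x(t)-\bar x\|\le\eta$ throughout that interval.

*Proof.* Define $R$ as in the proof of Theorem 1 and apply Lemma 5. Let $z_n$ be the chosen solution for $f^{\nu^n}$. Choose $t_n$ after which its output stays within $1/n$ of $x^*(f^{\nu^n})$. Let $\bar z_n$ be the solution for $\bar f$ with $\bar z_n(t_n)=z_n(t_n)$.

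Let $K$ be a Lipschitz constant of $\psi(t,\cdot,\bar f)$ on the ball of radius $R_0+1$. Let $\epsilon_n\to0$ bound the difference of the two vector fields on that ball. For large $n$, Gronwall's inequality gives $\|\bar z_n-z_n\|\le\epsilon_nTe^{KT}<1$ on $[t_n,t_n+T]$. The claim follows from (5) and the uniform continuity of $h$ on the ball. ∎

The stalled state in this proof is reached by running the algorithm on a nearby game. Thus an arbitrarily small change in the costs can be followed by an arbitrarily long recovery, even after a correct initialization.

### D. A Nonlinear Shared Constraint

The same obstruction can come from the feasible set instead of the costs.

**Proposition 2.** There is a smooth convex function $g$ with the following property. For $N=2$ and $Q=\{x\in[-1,2]^2:g(x_1)\le x_2\}$, no time-invariant algorithm solves the least-norm problem on the games with linear costs.

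*Proof.* Let $C$ be the middle-thirds Cantor set. Let $E$ be the union of $C$ and the gaps removed at odd stages of its construction. The set $E$ is closed, so it is the zero set of a smooth function with values in $[0,1]$. Take this function as $g''$, with $g(0)=g'(0)=0$.

For $s\in C$, let $f_1^s=-g'(s)x_1/2$ and $f_2^s=x_2/2$. The equilibria minimize $x_2-g'(s)x_1$ over $Q$, so
$$\mathcal S(f^s)=\{(r,g(r)):g'(r)=g'(s)\}.$$
Every neighborhood of a point of $C$ contains an even-stage gap. Hence $\mathcal S(f^s)$ is a singleton unless $s$ is one of the countably many endpoints of odd-stage gaps.

Suppose that an algorithm solves the problem. For every other $s\in C$, let $R(s)$ bound one of its trajectories for $f^s$. By Baire's theorem, some set $\{s:R(s)\le R_0\}$ is dense in $C\cap I$, where $I$ is one of the intervals in the construction of $C$.

The interval $I$ contains an odd-stage gap $(s_1,s_2)$, and $f^{s_1}=f^{s_2}$. Approach each endpoint by points with $R(s)\le R_0$ and apply Lemma 6. This gives two trajectories for the same game, with the distinct constant outputs $(s_1,g(s_1))$ and $(s_2,g(s_2))$. That contradicts Definition 2. ∎

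## V. Distributed Algorithm for Faithfully Monotone Games

We return to affine constraints. The game $\bar f$ in Theorem 1 is flat along segments, but not along the lines through them. Excluding this behavior is enough to make selection possible.

**Definition 3.** A monotone map $F$ is *faithfully monotone* if, whenever $(F(x)-F(u))^T(x-u)=0$, the function $t\mapsto F(u+t(x-u))^T(x-u)$ is constant on $\mathbb R$.

Strictly monotone maps and affine monotone maps have this property. So do the following.

**Lemma 7.** If (1) holds, every monotone map of class $C^M$ is faithfully monotone.

*Proof.* The function in Definition 3 is nondecreasing and takes equal values at $0$ and $1$, so it is constant on $[0,1]$. It is of class $C^M$ by the chain rule. Apply Lemma 3 after subtracting the constant. ∎

### A. A Polyhedral Description of the Equilibria

**Lemma 8.** Let $F$ be continuous and faithfully monotone, and let $(F(x)-F(u))^T(x-u)=0$. Then, for all $y\in\mathbb R^N$,
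$$(F(y)-F(x))^T(y-x)=(F(y)-F(u))^T(y-u). \tag{6}$$

*Proof.* Let $u_t=u+t(x-u)$ and $D_t(y)=(F(y)-F(u_t))^T(y-u_t)\ge0$. For $s,t\in\mathbb R$ and $\lambda\in[0,1]$, put
$$\bar u=(1-\lambda)u_s+\lambda u_t,\qquad \bar p=(1-\lambda)F(u_s)+\lambda F(u_t).$$
Expanding gives
$$(F(y)-\bar p)^T(y-\bar u)=(1-\lambda)D_s(y)+\lambda D_t(y)-\lambda(1-\lambda)(F(u_s)-F(u_t))^T(u_s-u_t).$$
The last term is zero by Definition 3, so the left side is nonnegative for all $y$. Taking $y=\bar u+\tau(\bar p-F(\bar u))$, dividing by $\tau$ and letting $\tau\downarrow0$ gives $F(\bar u)=\bar p$.

Hence $F(u_t)=F(u)+t(F(x)-F(u))$ for all $t$. It follows that $D_t(y)$ is a polynomial in $t$ of degree at most two, with quadratic coefficient $(F(x)-F(u))^T(x-u)=0$. A nonnegative affine function on $\mathbb R$ is constant, so $D_1(y)=D_0(y)$. ∎

Let $\sigma(p)=\max_{y\in Q}(-p^Ty)$ and $\bar s=\max_{y\in Q}\|y\|_1$. Define the polytope
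$$\Pi=\{\xi=(q,p,s):\ q\in Q,\ \|p\|_\infty\le1,\ \sigma(p)\le s\le\bar s\}\subset\mathbb R^{2N+1},$$
which does not depend on the costs. For $u\in Q$ and $y\in\Omega$, let
$$\zeta(u)=\big(u,F(u),\sigma(F(u))\big)\in\Pi,\qquad \varphi(y)=(F(y),y,1).$$
Finally, let $\mathcal L=\operatorname{span}\{\varphi(y):y\in\Omega\}$ and $\Pi(u)=\Pi\cap(\zeta(u)+\mathcal L^\perp)$.

**Lemma 9.** Under Assumptions 1–3, let $u\in\mathcal S(f)$. Then
$$\{q:(q,p,s)\in\Pi(u)\}\subseteq\mathcal S(f),$$
with equality if $F$ is faithfully monotone.

*Proof.* Since $u\in\mathcal S(f)$, we have $\sigma(F(u))=-F(u)^Tu$. Therefore
$$F(y)^Ty-\varphi(y)^T\zeta(u)=(F(y)-F(u))^T(y-u). \tag{7}$$
Let $\xi=(q,p,s)\in\Pi(u)$ and $y\in Q$. Then $\varphi(y)^T\xi=\varphi(y)^T\zeta(u)$, so (7) gives
$$F(y)^T(y-q)=(F(y)-F(u))^T(y-u)+(p^Ty+s)\ge0 .$$
By Lemma 1(a), $q\in\mathcal S(f)$.

Conversely, let $F$ be faithfully monotone and $x\in\mathcal S(f)$. Adding the variational inequalities for $x$ and $u$, and using monotonicity, gives $(F(x)-F(u))^T(x-u)=0$. Identity (7) holds for both points. By (6), $\varphi(y)^T\zeta(x)=\varphi(y)^T\zeta(u)$ for all $y\in\Omega$. Thus $\zeta(x)\in\Pi(u)$. ∎

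**Remark 4.** The set $\Pi(u)$ is nonempty for every $u\in Q$, whether or not $u$ is an equilibrium, and only the right-hand side of its equations depends on $u$. This is why one finite penalty parameter will suffice, however slowly $u$ converges.

### B. Full-Decision Information Algorithm

For $\rho\ge1$, a square matrix $W$ and a vector $\zeta$, consider the convex program
$$\min_{\xi=(q,p,s)\in\Pi}\ J(\xi)=\tfrac12\|q\|^2+\rho\|W(\xi-\zeta)\|_1. \tag{8}$$
Any minimizer $\hat\xi=(\hat q,\hat p,\hat s)$ satisfies
$$J(\xi)\ge J(\hat\xi)+\tfrac12\|q-\hat q\|^2\qquad\text{for all }\xi\in\Pi. \tag{9}$$
Hence all minimizers have the same first block, denoted $X(\rho,W,\zeta)$. They therefore also have the same value of $\|W(\xi-\zeta)\|_1$, denoted $\Gamma(\rho,W,\zeta)$. Since $\Pi$ is compact and $J$ is jointly continuous, $X$ and $\Gamma$ are continuous.

Choose rationally independent frequencies $\omega_i\in(0,1]$. For $\vartheta$ in the torus $\mathbb T^N$, let $\pi_i(\vartheta)=m_i+d_i\sin\vartheta_i$, so that $\pi$ maps $\mathbb T^N$ onto $\Omega$. With $\bar u=\mathcal P_Q[u]$ and $v=\mathcal P_Q[\bar u-F(\bar u)]$, the algorithm is
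$$\begin{aligned}
\dot u&=\mathcal P_Q[\bar u-F(v)]-u,\\
\dot\vartheta&=\omega,\\
\dot W&=\varphi(\pi(\vartheta))\varphi(\pi(\vartheta))^T-W,\\
\dot\rho&=\Gamma(\rho,W,\zeta(\bar u)),\\
\dot x&=X(\rho+1,W,\zeta(\bar u))-x.
\end{aligned}\tag{10}$$
Here $\vartheta\in\mathbb T^N$, $\rho\in[1,\infty)$, and the other states are unrestricted.

The first line is an extragradient flow that finds some equilibrium. The next two lines learn $\mathcal L$ through a filtered Gram matrix, a device from adaptive control [21]. The fourth line raises the penalty parameter until the penalty is exact.

**Theorem 2.** Under Assumptions 1–3, system (10) has a trajectory from every initial state. Every trajectory is bounded, and $x(t)$ converges to a variational equilibrium. If $F$ is faithfully monotone, the limit is $x^*(f)$.

*Proof.* The right-hand side is continuous. The states $u$, $W$ and $x$ are stable linear filters with bounded inputs, so they are bounded. Hence $\dot\rho\ge0$ is bounded too, and solutions exist for all $t\ge0$. Write $\mathcal S=\mathcal S(f)$.

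*Step 1: $u$ converges.* Let $u^+=\mathcal P_Q[\bar u-F(v)]$ and $r(u)=\|u-\bar u\|+\|\bar u-v\|$. For $x^\circ\in\mathcal S$, we have $\|\bar u-x^\circ\|\le\|u-x^\circ\|$ and $\|u^+-u\|\ge\|\bar u-u\|$. Lemma 1(b) then gives
$$\frac{d}{dt}\|u-x^\circ\|^2=\|u^+-x^\circ\|^2-\|u-x^\circ\|^2-\|u^+-u\|^2\le-\tfrac38r(u)^2. \tag{11}$$
Thus $r(u)^2$ is integrable, and $u$ has an accumulation point $u^*$ with $r(u^*)=0$. This means $u^*\in\mathcal S$. Taking $x^\circ=u^*$ in (11) shows that $u(t)\to u^*$.

*Step 2: $W$ identifies $\mathcal L$.* Define
$$\bar W(\vartheta)=\int_0^\infty e^{-s}\,\varphi(\pi(\vartheta-s\omega))\,\varphi(\pi(\vartheta-s\omega))^T\,ds .$$
The function $\bar W(\vartheta(t))$ satisfies the same linear equation as $W(t)$. Hence
$$\epsilon(t):=\max_{\xi,\xi'\in\Pi}\big\|\big(W(t)-\bar W(\vartheta(t))\big)(\xi-\xi')\big\|_1=\epsilon(0)e^{-t}. \tag{12}$$
By Kronecker's theorem, every half-orbit of $\dot\vartheta=\omega$ is dense in $\mathbb T^N$. Therefore $\ker\bar W(\vartheta)=\mathcal L^\perp$ for every $\vartheta$. By continuity and compactness, there is $c_1>0$ such that
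$$\|\bar W(\vartheta)\eta\|_1\ge c_1\|\mathcal P_{\mathcal L}[\eta]\|\qquad\text{for all }\vartheta\text{ and }\eta. \tag{13}$$

*Step 3: $\rho$ is bounded.* For $u'\in Q$, let $\mu(u')$ be the minimum of $\frac12\|q\|^2$ over $\Pi(u')$. The function $\frac12\|q\|^2$ is Lipschitz on $\Pi$. By Lemma 2 and (13), there is $\rho_0>0$ such that
$$\tfrac12\|q\|^2\ge\mu(u')-\rho_0\|\bar W(\vartheta)(\xi-\zeta(u'))\|_1 \tag{14}$$
for all $\xi=(q,p,s)\in\Pi$, $u'\in Q$ and $\vartheta$.

Evaluate $X$ and $\Gamma$ at $(\rho,W,\zeta(\bar u))$. Comparing the minimizer of (8) with a point of $\Pi(\bar u)$ that attains $\mu(\bar u)$ gives
$$\tfrac12\|X\|^2+\rho\Gamma\le\mu(\bar u)+\rho\epsilon .$$
On the other hand, (12) and (14) give
$$\tfrac12\|X\|^2\ge\mu(\bar u)-\rho_0(\Gamma+\epsilon).$$
Subtracting, $(\rho-\rho_0)\Gamma\le(\rho+\rho_0)\epsilon$. Thus $\dot\rho\le3\epsilon(t)$ whenever $\rho\ge2\rho_0$. It follows that $\rho$ increases to a limit
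$$\rho_\infty\le\max\{\rho(0),2\rho_0\}+3\epsilon(0).$$

*Step 4: $x$ converges.* The function $\dot\rho$ is integrable. It is also uniformly continuous, since it is a continuous function of a bounded Lipschitz trajectory. By Barbalat's lemma, $\dot\rho\to0$. Every point of $\mathbb T^N$ is an accumulation point of $\vartheta(t)$, so
$$\Gamma(\rho_\infty,\bar W(\vartheta),\zeta(u^*))=0\qquad\text{for all }\vartheta .$$
For these data, every minimizer of (8) thus lies in $\Pi(u^*)$. Its first block is the least-norm point $\hat x$ of the convex set $\{q:(q,p,s)\in\Pi(u^*)\}$. A minimizer with zero penalty remains a minimizer when $\rho$ increases. Hence
$$X(\rho',\bar W(\vartheta),\zeta(u^*))=\hat x\qquad\text{for all }\vartheta\text{ and all }\rho'\ge\rho_\infty .$$

For large $t$, we have $\rho(t)+1\ge\rho_\infty$. The map $\zeta$ is Lipschitz. So the objectives (8) for the data $(\rho+1,W,\zeta(\bar u))$ and $(\rho+1,\bar W(\vartheta),\zeta(u^*))$ differ on $\Pi$ by at most $c_2(e^{-t}+\|u(t)-u^*\|)$, for some constant $c_2$. By (9), for large $t$,
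$$\|X(\rho+1,W,\zeta(\bar u))-\hat x\|^2\le4c_2\big(e^{-t}+\|u(t)-u^*\|\big). \tag{15}$$
The last line of (10) now gives $x(t)\to\hat x$. By Lemma 9, $\hat x\in\mathcal S$, and $\hat x=x^*(f)$ if $F$ is faithfully monotone. ∎

### C. Partial-Decision Information Algorithm

Now player $i$ knows $\Omega$ and $Q$, can evaluate only $F_i$, and communicates only with its neighbors. It keeps $u_i$, $\vartheta_i$, $x_i$ and private copies $W_i$, $\rho_i$. It also keeps five estimate vectors $y_i^1,\dots,y_i^5\in\mathbb R^N$. Put $\bar u^i=\mathcal P_Q[y_i^1]$ and $v^i=\mathcal P_Q[\bar u^i-y_i^3]$. Player $i$'s own entries are
$$y_{ii}^1=u_i,\quad y_{ii}^2=\pi_i(\vartheta),\quad y_{ii}^3=F_i(\bar u^i),\quad y_{ii}^4=F_i(v^i),\quad y_{ii}^5=F_i(\mathcal P_\Omega[y_i^2]).$$
The other entries follow the sliding-mode estimator of [22].

Let $\varphi_i=(y_i^5,y_i^2,1)$, $\zeta_i=(\bar u^i,y_i^3,\sigma(y_i^3))$ and $D=\operatorname{diam}\Omega$. The updating law is
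$$\begin{aligned}
\dot y_{ij}^\ell&\in-(D+2)\operatorname{Sgn}\Big(\sum_ka_{ik}(y_{ij}^\ell-y_{kj}^\ell)\Big),\qquad j\ne i,\quad \ell=1,\dots,5,\\
\dot u_i&=\big[\mathcal P_Q[\bar u^i-y_i^4]\big]_i-u_i,\qquad \dot\vartheta_i=\omega_i,\\
\dot W_i&=\varphi_i\varphi_i^T-W_i,\qquad \dot\rho_i=\Gamma(\rho_i,W_i,\zeta_i),\\
\dot x_i&=[X(\rho_i+1,W_i,\zeta_i)]_i-x_i .
\end{aligned}\tag{16}$$
Apart from the sign terms, the right-hand side is continuous in the state and in $F$. Hence (16) satisfies Definition 1.

**Theorem 3.** Under Assumptions 1–4, the conclusions of Theorem 2 hold for (16). In particular, (16) solves the least-norm problem on the faithfully monotone games.

*Proof.* Local solutions exist because the right-hand side is upper semicontinuous with compact convex values. The estimates grow at most linearly, $u$ and $x$ are bounded, and $W_i$ and $\rho_i$ grow at most polynomially. So solutions exist for all $t\ge0$.

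Fix $j$ and $\ell$, and suppose that $|\dot y_{jj}^\ell|\le D+1$ after some time. Let $\hat Y=[y_{ij}^\ell-y_{jj}^\ell]_{i\ne j}$. Let $H$ be the graph Laplacian with row and column $j$ removed, which is positive definite by Assumption 4. The argument of $\operatorname{Sgn}$ in (16) is $[H\hat Y]_i$. Thus $V=\frac12\hat Y^TH\hat Y$ satisfies, almost everywhere,
$$\dot V\le-\big(D+2-|\dot y_{jj}^\ell|\big)\|H\hat Y\|_1\le-\sqrt{2\lambda_{\min}(H)V}.$$
All estimates of $y_{jj}^\ell$ therefore become exact in finite time and remain exact.

We check the speed bound signal by signal. The state $u$ is a filter whose input lies in $\Omega$, so $\operatorname{dist}(u,\Omega)\to0$ and eventually $\|\dot u\|\le D+1$. Also, $\pi(\vartheta(t))$ has speed at most $D/2$. Hence signals 1 and 2 become exact.

After that, signal 3 equals $F(\mathcal P_Q[u])$ and signal 5 equals $F(\pi(\vartheta))$. Their speeds are at most $(D+1)/2$, so they become exact. Signal 4 then equals $F(v)$, whose speed is at most $3(D+1)/4$, so it becomes exact as well.

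From some time on, $(u,\vartheta,W_i,\rho_i)$ thus satisfies the first four lines of (10) for each $i$. Steps 1–4 apply to each player. The point $\hat x$ in Step 4 depends only on the game and on $u^*$, so it is common to all players, and $x_i(t)\to\hat x_i$. ∎

**Remark 5.** Algorithm (16) costs more per unit time than (2). Each player sends $5N$ scalars instead of $N$, evaluates its gradient at three points, projects onto $Q$, and solves two instances of (8). By linear programming duality, (8) can be written as a convex quadratic program of size polynomial in the description of $Q$. As in [1], the shared constraint is guaranteed only in the limit.

**Remark 6.** No algorithm that solves the least-norm problem on quadratic games has a state bound independent of the game. Indeed, take $F^n(x)=(x-\bar x)/n$ for large $n$, where $\bar x\in Q$ is not the least-norm point of $Q$. A common bound would give, by Lemma 6, a trajectory for the zero game with $x\equiv\bar x$.

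### D. Convergence Rate Analysis

**Proposition 3.** Under Assumptions 1–4, suppose that $F$ is affine. Along every trajectory of (10) or (16), $\|x(t)-x^*(f)\|\le Ce^{-\kappa t}$. The rate $\kappa>0$ depends only on the game and $Q$, while $C$ may depend on the trajectory.

*Proof.* By the proof of Theorem 3, it suffices to treat (10). Let $\Delta(t)=\operatorname{dist}(u(t),\mathcal S)^2$, which is nonincreasing by (11). Lemma 1(c) gives $\frac38r(u)^2\ge c_3\Delta$ for some $c_3>0$.

Integrating (11) over $[t,t+1]$ with $x^\circ=\mathcal P_{\mathcal S}[u(t)]$ yields $(1+c_3)\Delta(t+1)\le\Delta(t)$. The same choice of $x^\circ$ gives $\|u^*-x^\circ\|\le\|u(t)-x^\circ\|$, so $\|u(t)-u^*\|\le2\sqrt{\Delta(t)}$. Thus $u$ converges exponentially. The claim follows from (15) and the last line of (10). ∎

**Remark 7.** The full-decision version of (2) cannot achieve this with bounded $\varsigma$ and $\gamma$. The conditions in [1] imply $\int\varsigma\gamma\delta\,dt=\infty$. Take $F(x)=c(x-\bar x)$ with $c>0$ and $\bar x\ne0$ in the interior of $Q$. If $x\to\bar x$, then eventually $\dot x=-\varsigma\gamma\,(c(x-\bar x)+\delta x)$. Multiplying by $\bar x^T$ and integrating shows that $\int\|x-\bar x\|\,dt=\infty$.

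### E. The Smoothness Threshold

**Theorem 4.** Under Assumptions 3 and 4, some time-invariant algorithm solves the least-norm problem on the games of class $C^M$ if and only if
$$\sum_{k\ge1}M_{k-1}/M_k=\infty .$$
In that case, the distributed algorithm (16) does so.

*Proof.* Necessity is Theorem 1. Sufficiency follows from Lemma 7 and Theorem 3. ∎

## VI. Example

We illustrate Lemma 9 on the five-player game in [1]. After scaling, $F(x)=cL_0x$, where $c>0$ and $L_0$ is the Laplacian of a tree. The constraints are $|x_i|\le i$ and $\sum_ix_i\le-1$. The equilibria are the points $t\mathbf 1$ with $-1\le t\le-0.2$.

Here $\mathcal L^\perp=\{(q,-cL_0q,0):q\in\mathbb R^5\}$. For any equilibrium $u^*$ reached by the extragradient flow, $\zeta(u^*)=(u^*,0,0)$. A point of $\Pi(u^*)$ therefore has $p=-cL_0q$ and $s=0$. The constraint $\sigma(p)\le s$ gives $q^TL_0q\le0$, so $q$ is a multiple of $\mathbf 1$. Conversely, $(q,0,0)\in\Pi(u^*)$ for every feasible multiple $q$ of $\mathbf 1$.

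Thus $\Pi(u^*)$ recovers the whole equilibrium segment from any one of its points. By Proposition 3, the actions in (16) converge exponentially to $-0.2\cdot\mathbf 1$ from every initial state, with all states bounded.

## VII. Conclusions

We determined when least-norm equilibrium seeking in monotone games with affine constraints can be carried out by a bounded, time-invariant, initialization-free system. On every non-quasi-analytic Denjoy–Carleman class, no such system in the sense of Definition 1 implements any selection rule. On every quasi-analytic class, a distributed algorithm with a self-limiting penalty parameter selects the least-norm variational equilibrium. It remains open whether the second result can be obtained without persistent probing and without local quadratic programs.
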